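\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dg}{\mathrm{diag}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\hX}{\widehat{X}}
\begin{document}

\begin{center}
{\large\textbf{A maximum principle along rays for semilinear stochastic hyperbolic systems with controlled noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

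\begin{abstract}
We study the optimal control of semilinear stochastic symmetric hyperbolic systems on $\R^d$ with constant principal part. The control is distributed in space, ranges over an arbitrary separable metric space, and enters both the drift and the noise. The coefficients act pointwise and are $C^2$ in the state with bounded second derivatives, and the drift and noise are Lipschitz. For each generic wave direction we prove two necessary conditions. The first is a maximum principle that holds pointwise in time and space. Its second-order term is a matrix field solving a backward stochastic transport system along the rays of geometric optics. The second says that an optimal control also solves a finite-dimensional stochastic control problem on almost every ray. In one space dimension, for terminal costs that split over the characteristic families, the two conditions together are equivalent to first-order optimality under spatially thin needle variations.
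\end{abstract}

{\bf MSC 2020:} 93E20, 60H15, 49K45, 35L45.

{\bf Keywords:} Stochastic hyperbolic system, maximum principle, nonconvex control set, backward stochastic transport equation, geometric optics.

\section{Introduction}\label{sec1}

Consider the controlled stochastic evolution equation
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX+\sum_{j=1}^d A_j\partial_jX\,dt=b(t,x,X,u)\,dt+\sigma(t,x,X,u)\,dW(t),\\[2pt]
X(0)=x_0\in L^2(\R^d;\R^N),
\end{array}\right.
\end{equation}
where $A_1,\dots,A_d$ are constant real symmetric matrices. The wave, Maxwell and Dirac equations can be written in this form. The control $u=u(t,x)$ takes its values in a set $U$ that need not be convex, and the aim is to minimize the cost (\ref{cost}) below.

For a general $C_0$-semigroup and a convex control set, Al-Hussein \cite{AH} obtained a necessary condition with controlled noise from one adjoint equation. Without convexity a second adjoint process is needed, as Peng \cite{Peng} discovered in finite dimensions. In a Hilbert space this process is operator-valued. It has been constructed in several ways, by L\"u and Zhang \cite{LZ}, Du and Meng \cite{DM}, Fuhrman, Hu and Tessitore \cite{FHT}, Stannat and Wessels \cite{SW}, and Liu and Tang \cite{LT}; see \cite{HLT} for a recent extension.

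These results do not cover (\ref{state}) when $b$ or $\sigma$ is nonlinear in $X$. The abstract theorems ask for Fr\'echet differentiability on the state space, and a pointwise map of $L^2$ into itself has that property only if it is affine. The theorems that allow pointwise nonlinearities, \cite{FHT} and \cite{SW}, concern parabolic equations and need estimates beyond $L^2$. The group associated with (\ref{state}) does not smooth, and it is unbounded on $L^p$ for $p\ne2$ unless the $A_j$ commute \cite{Br}.

We prove a maximum principle for (\ref{state}) without convexity, for $C^2$ coefficients obeying the bounds in hypothesis (H) below. It uses no operator-valued process. The second adjoint is an $N\times N$ matrix depending on time, position and a wave direction. Its blocks solve backward equations along rays, and multiplicative noise scatters one block into another. We also prove that an optimal control is a \emph{global} minimizer of a finite-dimensional stochastic control problem on almost every ray of a generic direction. This condition can fail when Peng's condition holds strictly. Finally, if $d=1$ and the terminal cost splits over the characteristic families, we show that these conditions are all that spatially thin variations can give at first order.

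Several ideas come from deterministic work. Needle variations along characteristics, leading to control problems for ordinary differential equations, underlie the variational maximum principle of Srochko \cite{Sr} and Arguchintsev \cite{Ar}. Layered needle variations are used for parabolic equations by Lou \cite{Lou}. We use the standard expansion of geometric optics \cite{Ra} and the transversality argument of compensated compactness \cite{Ta79}. The transport of high-frequency energy along rays is described in \cite{Ge,Ta90}, its scattering in random media in \cite{RPK}, and its role in controllability in \cite{BLR,DL}.

The new effect is that a controlled layer radiates noise into the other wave families. If the layers fill a fraction $\theta$ of space, this radiation has amplitude $\sqrt\theta$, so it changes the cost at first order in $\theta$. We compute its contribution by letting the layers become thin before $\theta$ tends to zero. In that limit the group can be replaced by a system of translations, which has the missing $L^p$ estimates.

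Section~\ref{sec2} formulates the problem. Section~\ref{sec3} contains the results and two examples, and Section~\ref{sec4} the proofs.

\section{Statement of the problem}\label{sec2}

Let $W=(W^r)$ be a finite or countable family of independent Brownian motions on $(\Omega,\mathcal F,\mathbb P)$, with completed natural filtration $(\mathcal F_t)_{t\le T}$. The noise coefficient $\sigma=(\sigma^r)$ takes values in $\ell^2(\R^N)$. Dot products of such objects include summation over $r$. For a matrix $\Gamma$ we put $\Gamma[z]=\Gamma z\cdot z$.

A \emph{field} is a function on $[0,T]\times\Omega\times\R^d$ that is measurable for the product of the progressive and Borel $\sigma$-fields. Put
\[
\mu=dt\otimes\mathbb P\otimes dx,\qquad \mu_T=\mathbb P\otimes dx,
\]
and write $\|\cdot\|$ and $\|\cdot\|_T$ for the norms of $L^2(\mu)$ and $L^2(\mu_T)$. The variables $(t,\omega,x)$ are usually omitted.

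Let $U$ be a separable metric space. A \emph{control} is a $U$-valued field $u$, and its cost is
\begin{equation}\label{cost}
J(u)=\int\ell(X^u,u)\,d\mu+\int\phi(X^u(T))\,d\mu_T,
\end{equation}
where $X^u$ solves (\ref{state}). The following hypothesis is in force throughout.

\medskip\noindent
{\bf (H)} For each $(z,v)\in\R^N\times U$, the functions $b,\sigma,\ell$ are fields and $\phi(z)$ is $\mathcal F_T\otimes\mathcal B(\R^d)$-measurable. All four are continuous in $(z,v)$ and $C^2$ in $z$. The derivatives $b_z,\sigma_z,b_{zz},\sigma_{zz},\ell_{zz},\phi_{zz}$ are uniformly bounded. There are a field $\kappa\in L^2(\mu)$ and $\kappa_T\in L^2(\mu_T)$ such that, for all $v$,
\[
|b(0,v)|+|\sigma(0,v)|+|\ell_z(0,v)|+|\ell(0,v)|^{1/2}\le\kappa,\qquad
|\phi_z(0)|+|\phi(0)|^{1/2}\le\kappa_T .
\]

Set $A(\xi)=\sum_j\xi_jA_j$, and let $S(t)$ be the unitary group on $H=L^2(\R^d;\R^N)$ with Fourier multiplier $e^{-itA(\xi)}$. The coefficients of (\ref{state}) are Lipschitz on $H$. Hence each control gives a unique mild solution with $\sup_t\|X^u(t)\|_T<\infty$ \cite[Chapter 7]{DZ}, and $J(u)$ is finite. A control is \emph{optimal} if it minimizes $J$.

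We also need a first-order notion. Fix a control $u^*$ with state $X^*$, and put
\[
K_R=\{(t,\omega,x):\ \kappa+|X^*|+|x|\le R\}.
\]
For $0<\theta<1$, let $\mathcal V_R(\theta)$ consist of the sequences of controls $(u_n)$ for which the sets $E_n=\{u_n\ne u^*\}$ lie in $K_R$ and, for almost every $(t,\omega)$,
\begin{equation}\label{thin}
\limsup_{n\to\infty}\int_{E_n(t,\omega)}\rho\,dx\le\theta\int\rho\,dx
\qquad\text{for all }0\le\rho\in L^1(\R^d).
\end{equation}
Thus the control is changed on a set of spatial density at most $\theta$ in the limit. Both the set and the new values may depend on the past of the noise. We call $u^*$ \emph{stationary} if, for every $R$,
\[
\liminf_{\theta\downarrow0}\ \frac1\theta\ \inf_{(u_n)\in\mathcal V_R(\theta)}\ \liminf_{n\to\infty}\big(J(u_n)-J(u^*)\big)\ge0 .
\]
Every optimal control is stationary.

\section{Stochastic maximum principle}\label{sec3}

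Fix a control $u^*$. A star on a coefficient means evaluation at $(X^*,u^*)$. We abbreviate
\[
B=b_z^*,\qquad D=(D^r)=\sigma_z^*,\qquad \Phi=\phi_{zz}(X^*(T)).
\]
The \emph{Hamiltonian} is
\[
\cH(z,v)=\ell(z,v)+Y\cdot b(z,v)+Z\cdot\sigma(z,v),
\]
where $(Y,Z)$ is the mild solution of the adjoint equation
\begin{equation}\label{adj1}
-dY=\Big(\sum_jA_j\partial_jY+\cH_z^*\Big)dt-Z\,dW,\qquad Y(T)=\phi_z(X^*(T)).
\end{equation}

For a unit vector $\xi$, write $A(\xi)=\sum_l\lambda_l\Pi_l$, with distinct eigenvalues $\lambda_l$ and orthogonal eigenprojections $\Pi_l$. Call $\xi$ \emph{regular} if there are vectors $c_l\in\R^d$, the group velocities, such that
\begin{equation}\label{regular}
\Pi_lA(\eta)\Pi_l=(c_l\cdot\eta)\,\Pi_l\qquad\text{for all }\eta\in\R^d\text{ and all }l.
\end{equation}
In particular $c_l\cdot\xi=\lambda_l$. On the open dense set where the number of distinct eigenvalues is maximal, $\lambda_l$ and $\Pi_l$ are smooth, and differentiating $A(\xi)\Pi_l=\lambda_l\Pi_l$ gives (\ref{regular}) with $c_l=\nabla\lambda_l$. If $d=1$, then $\xi=1$ is regular and $c_l=\lambda_l$.

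Fix a regular $\xi$. An \emph{$l$-ray} is a line $t\mapsto(t,y+c_lt)$, with $y\in\R^d$. The second adjoint consists of symmetric matrix fields
\[
P=\sum_lP_l,\qquad Q^r=\sum_lQ_l^r,\qquad P_l=\Pi_lP_l\Pi_l,\qquad Q_l^r=\Pi_lQ_l^r\Pi_l,
\]
which satisfy, along almost every $l$-ray,
\begin{equation}\label{adj2}
-dP_l=\Pi_lG\,\Pi_l\,dt-Q_l\,dW,\qquad P_l(T)=\Pi_l\Phi\,\Pi_l ,
\end{equation}
where
\[
G=\cH_{zz}^*+PB+B^\top P+\sum_r\big(D^{r\top}PD^r+Q^rD^r+D^{r\top}Q^r\big).
\]
The term $D^{r\top}PD^r$ couples the different families of rays.

\begin{theorem}\label{thm:adjoint}
Equation (\ref{adj1}) has a unique mild solution with $Y,Z\in L^2(\mu)$. For every regular $\xi$, system (\ref{adj2}) has a unique solution with $P,Q\in L^2(e^{-|x|}\mu)$.
\end{theorem}

Both assertions follow from the theorem of Hu and Peng \cite{HP}: a backward evolution equation in a separable Hilbert space, with Lipschitz driver and square integrable data, has a unique square integrable mild solution. For (\ref{adj2}), take $P_l(t,y+c_lt)$ and $Q_l(t,y+c_lt)$ as unknowns in $L^2(e^{-|y|}dy)$. The driver is then affine, and its linear part consists of translations and bounded multiplications. Its constant part is square integrable because $|\cH^*_{zz}|\le C(1+|Y|+|Z|)$.

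\medskip

We next define the control problem on a ray. Put
\begin{align*}
\delta b(z,v)&=b(X^*+z,v)-b^*,\qquad \delta\sigma(z,v)=\sigma(X^*+z,v)-\sigma^*,\\
\cE(z,v)&=\cH(X^*+z,v)-\cH^*-\cH_z^*\cdot z,\\
\cE_T(z)&=\phi(X^*(T)+z)-\phi(X^*(T))-\phi_z(X^*(T))\cdot z .
\end{align*}
Evaluate all fields on the $k$-ray starting from $y$. A \emph{ray control} is a progressive $U$-valued process $v$ which, for some $R$, equals $u^*$ whenever $(t,\omega,y+c_kt)\notin K_R$. Its state $\alpha$ takes values in the range of $\Pi_k$ and solves
\begin{equation}\label{ray}
d\alpha=\Pi_k\,\delta b(\alpha,v)\,dt+\Pi_k\,\delta\sigma(\alpha,v)\,dW,\qquad\alpha(0)=0 .
\end{equation}
Its cost is
\begin{equation}\label{raycost}
\cJ_{k,y}(v)=\E\Big[\int_0^T\Big(\cE(\alpha,v)+\frac12\sum_{l\ne k}P_l[\delta\sigma(\alpha,v)]\Big)dt+\cE_T(\alpha(T))\Big].
\end{equation}
The sum over $l\neq k$ is the price of the noise radiated away from the ray. For almost every $y$ this cost is finite for all ray controls, by (\ref{bd1}) and (\ref{bd2}) below. It is zero for $v=u^*$.

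The main theorem gives two necessary conditions.

\begin{theorem}\label{thm:main}
Assume (H), and let $u^*$ be optimal, or merely stationary. Then the following hold for every regular $\xi$.

(i) For $\mu$-almost every $(t,\omega,x)$ and all $v\in U$,
\begin{equation}\label{mp}
\cH(X^*,v)-\cH(X^*,u^*)+\frac12\,P\big[\sigma(X^*,v)-\sigma(X^*,u^*)\big]\ge0 .
\end{equation}

(ii) For every $k$ and almost every $y\in\R^d$, we have $\cJ_{k,y}(v)\ge0$ for all ray controls $v$. That is, the restriction of $u^*$ to the ray is optimal for (\ref{ray})--(\ref{raycost}).
\end{theorem}

The exceptional sets may depend on $\xi$. In one dimension there is a converse.

\begin{theorem}\label{thm:converse}
Assume (H), let $d=1$ and $\xi=1$, and suppose that the terminal cost has the form $\phi(z)=\sum_l\phi_l(\Pi_lz)$. Then a control $u^*$ is stationary if and only if it satisfies (i) and (ii).
\end{theorem}

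Before the proofs we give two examples, each driven by one Brownian motion.

\begin{example}\rm
Write the wave equation
\[
\partial_t^2\varphi=\Delta\varphi+\big(\beta(x)\,\partial_t\varphi+\gamma(x,u)\big)\dot W
\]
as a system for $X=(\partial_t\varphi,-\nabla\varphi)$. Take $\ell=\frac12\chi(x)|z|^2+h(x,v)$ and $\phi=0$. Here $\beta,\gamma,h$ and $\chi\ge0$ are deterministic, bounded and continuous, and $\gamma,h$ vanish for large $|x|$.

Every $\xi$ is regular. The eigenvalues $\pm1$ have eigenvectors $(1,\pm\xi)/\sqrt2$ and velocities $\pm\xi$, and the noise is orthogonal to the kernel of $A(\xi)$. The corresponding blocks of $P$ are deterministic scalars $p^\pm$, with
\[
-(\partial_t\pm\xi\cdot\nabla)p^\pm=\chi+\tfrac14\beta^2(p^++p^-),\qquad p^\pm(T)=0 .
\]
Let $Z_1$ be the first component of $Z$. Condition (\ref{mp}) becomes
\[
h(v)-h(u^*)+Z_1\big(\gamma(v)-\gamma(u^*)\big)+\tfrac14(p^++p^-)\big(\gamma(v)-\gamma(u^*)\big)^2\ge0 .
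\]
If $\beta=0$, a countable dense set of directions allows us to replace $p^++p^-$ by
\[
\min_{|\xi|=1}\int_{-(T-t)}^{T-t}\chi(x+s\xi)\,ds .
\]
So the quadratic correction disappears wherever one such segment misses the observed region $\{\chi>0\}$. Positivity of its coefficient is a pointwise analogue of the geometric control condition of \cite{BLR}.
\end{example}

\begin{example}\rm
Let $d=1$, $A_1=\mathrm{diag}(1,-1)$, $U=\{0,1\}$ and $x_0=0$. For constants $c,\gamma$, take
\[
b=\sigma=v\,\one_{\{|x|<T\}}(1,1),\qquad \ell=c\,v\,\one_{\{|x|<T\}},\qquad \phi=\tfrac12(\gamma z_2^2-z_1^2).
\]
For $u^*=0$ we have $X^*=Y=Z=0$. Peng's operator-valued adjoint is multiplication by $P=\mathrm{diag}(-1,\gamma)$. His condition and (\ref{mp}) both reduce to $2c+\gamma\ge1$. On a right-moving ray starting in $(-T,0)$, the control $v=1$ gives $\alpha(T)=(T+W(T),0)$ and has cost $\frac T2(2c+\gamma-1-T)$. Thus, for $1<2c+\gamma<1+T$, Peng's condition holds strictly while (ii) shows that $u^*$ is not even stationary.
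\end{example}

\begin{remark}\rm
If all $A_j$ vanish, (\ref{adj2}) and (\ref{mp}) are Peng's equation and inequality at each $x$. Theorem~\ref{thm:converse} characterizes stationarity, which is weaker than optimality and does not test variations filling a whole spatial region. We do not prove a converse for $d\ge2$.
\end{remark}

\section{Proofs}\label{sec4}

Fix a control $u^*$, a regular $\xi$ and a number $R$. Constants $C$ do not depend on $n$ or $\theta$. Besides $S$ we use the unitary group of translations
\[
S_0(t)h=\sum_l(\Pi_lh)(\cdot-c_lt).
\]
For fields $f,g\in L^2(\mu)$, put
\[
\cK(f,g)(t)=\int_0^tS(t-s)f(s)\,ds+\int_0^tS(t-s)g(s)\,dW(s),
\]
and define $\cK_0$ in the same way with $S_0$. The relation $\zeta=\cK_0(f,g)$ says that $\Pi_l\zeta$ starts from zero and has differential $\Pi_l(f\,dt+g\,dW)$ along almost every $l$-ray. For $p\ge2$, the inequalities of Burkholder and Minkowski therefore give
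\begin{equation}\label{moment}
\|\Pi_l\zeta(t,x)\|_{L^p(\Omega)}^2\le C_p\int_0^t\big(\|\Pi_lf\|_{L^p(\Omega)}^2+\|\Pi_lg\|_{L^p(\Omega)}^2\big)(s,x-c_l(t-s))\,ds .
\end{equation}

Call a family of fields \emph{tame} if its members vanish outside a common ball in $x$ and, for each $p$, their $L^p(\Omega)$ norms have a common essential bound in $(t,x)$. Suppose that $\zeta=\cK_0(f(\zeta),g(\zeta))$, where $f,g$ are Lipschitz and $|f(z)|+|g(z)|\le C|z|+F$ with $F$ tame. Picard iteration and (\ref{moment}) show that $\zeta$ is tame, with bounds valid at every $t$.

All perturbed controls $v$ will equal $u^*$ outside $K_R$. Writing $\iota=\one_{\{v\ne u^*\}}$, we obtain from (H)
\begin{equation}\label{bd1}
|\delta b|+|\delta\sigma|\le C(|z|+\iota),\qquad |\delta b-Bz|+|\delta\sigma-Dz|\le C(|z|^2+\iota).
\end{equation}
With $\psi=C(1+|Y|+|Z|+|P|+|Q|)$, we also have
\begin{equation}\label{bd2}
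\begin{gathered}
|\cE(z,v)|\le\psi\,(|z|^2+\iota),\qquad|\cE_z(z,v)|\le\psi\,(|z|+\iota),\\
\big|\cE(z,u^*)-\tfrac12\cH^*_{zz}[z]\big|\le\psi_\epsilon|z|^2\quad\text{for }|z|\le\epsilon\le1 .
\end{gathered}
\end{equation}
Here $\psi_\epsilon\le\psi$, and $\psi_\epsilon\to0$ pointwise as $\epsilon\to0$. These weights will only multiply tame fields, so we restrict them to a fixed large ball. Then $\|\psi\|<\infty$ and $\|\psi_\epsilon\|\to0$. The function $\cE_T$ obeys the same bounds, with $\iota=0$, bounded weights, and $\Phi$ in place of $\cH^*_{zz}$.

For a matrix $\Gamma$, put $\Gamma^{\dg}=\sum_l\Pi_l\Gamma\Pi_l$ and $\Gamma^{\off}=\Gamma-\Gamma^{\dg}$. We begin with two duality relations.

\begin{lemma}\label{lem:duality}
For every control $u$, with $\hX=X^u-X^*$,
\begin{equation}\label{dual1}
J(u)-J(u^*)=\int\cE(\hX,u)\,d\mu+\int\cE_T(\hX(T))\,d\mu_T .
\end{equation}
If $f,g$ are tame and $\zeta=\cK_0(f,g)$, then
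\begin{equation}\label{dual2}
\int\Phi^{\dg}[\zeta(T)]\,d\mu_T=\int\big(2P\zeta\cdot f+P[g]+2Q\zeta\cdot g-G^{\dg}[\zeta]\big)\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
The processes $S(-t)\hX(t)$ and $S(-t)Y(t)$ are It\^o processes in $H$. Since $S$ is unitary, the product rule gives
\[
\int Y(T)\cdot\hX(T)\,d\mu_T=\int\big(Y\cdot\delta b(\hX,u)+Z\cdot\delta\sigma(\hX,u)-\cH_z^*\cdot\hX\big)d\mu ,
\]
which is equivalent to (\ref{dual1}).

For (\ref{dual2}), apply It\^o's formula to $P_l[\Pi_l\zeta]$ on an $l$-ray. On almost every such ray, $\sup_t|P_l|$ and $(\int|Q_l|^2dt)^{1/2}$ lie in $L^2(\Omega)$, while $\sup_t|\Pi_l\zeta|$ and $\int|g|^2dt$ have all moments. The stochastic integral thus has mean zero. Integrate over the rays and sum over $l$.
\end{proof}

The next lemma describes the waves radiated by a rapidly oscillating source. Fix $\lambda\in\R$, and let $\Pi$ be the orthogonal projection onto $\ker(A(\xi)-\lambda)$. So $\Pi=\Pi_k$ if $\lambda=\lambda_k$, and $\Pi=0$ if $\lambda$ is not an eigenvalue.

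\begin{lemma}\label{lem:waves}
Let $f,g$ be tame. Let $m$ be bounded and $1$-periodic with mean zero, and put $m_n=m(n(\xi\cdot x-\lambda t))$. Let $w_n$ solve
\[
w_n=\cK_0\big(Bw_n,\ Dw_n+m_n(I-\Pi)g\big).
\]
Then the following hold.

(a) The family $(w_n)$ is tame, and $\|w_n(t,x)\|_{L^p(\Omega)}\le C_p\|m\|_{L^2(0,1)}$.

(b) As $n\to\infty$, uniformly in $t$,
\[
\big\|w_n(t)+\cK_0(m_n\Pi f,m_n\Pi g)(t)-\cK(Bw_n+m_nf,\ Dw_n+m_ng)(t)\big\|_T\to0 .
\]

(c) For every $t$ and $l\ne l'$, the product $\Pi_lw_n(t)\otimes\Pi_{l'}w_n(t)$ tends weakly to zero in $L^2(\mu_T)$.
\end{lemma}

\begin{proof}
If $\Pi_l(I-\Pi)\ne0$, then $\lambda_l\ne\lambda$. Along an $l$-ray the argument of $m_n$ moves at speed $n(\lambda_l-\lambda)$, so the integral of $m_n^2$ along the ray is at most $C\|m\|^2_{L^2(0,1)}$. Now (\ref{moment}) and Gronwall's inequality give (a).

The bound in (a) is proportional to the essential supremum of $\|g(t,x)\|_{L^p(\Omega)}$. Also $\|m_nf\|+\|m_ng\|\le C\|m\|_{L^2(0,1)}$. By linearity, we may approximate $m$ in $L^2(0,1)$ and truncate $g$, with errors that are small uniformly in $n$. So assume that $m$ is a trigonometric polynomial of mean zero and that $g$ is bounded.

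Then $w_n$ is a fixed finite linear combination of complex solutions $w^\nu$, where $\nu=2\pi qn$, $q\in\mathbb Z\setminus\{0\}$, and $m_n$ is replaced by $e^{i\nu(\xi\cdot x-\lambda t)}$. Write
\[
\Pi_lw^\nu=e^{i\nu(\xi\cdot x-\lambda_lt)}a_l^\nu .
\]
The exponential is constant on $l$-rays. Along them,
\begin{equation}\label{amp}
da_l^\nu=\sum_{l'}e^{i\nu(\lambda_l-\lambda_{l'})t}\,\Pi_l\big(Ba_{l'}^\nu\,dt+Da_{l'}^\nu\,dW\big)+e^{i\nu(\lambda_l-\lambda)t}\,\Pi_l(I-\Pi)g\,dW .
\end{equation}
The exponentials in (\ref{amp}) do not depend on $x$. Compare this equation with its translate by $h\in\R^d$. The amplitudes are tame, and the translates of $B,D,g$ converge to $B,D,g$ locally in $L^4(\mu)$. H\"older's and Gronwall's inequalities give
\begin{equation}\label{transl}
\lim_{h\to0}\ \sup_{\nu,t}\|a_l^\nu(t,\cdot+h)-a_l^\nu(t)\|_T=0 .
\end{equation}

\emph{Proof of (b).} The matrix $V(t)=e^{it\nu A(\xi)}e^{-itA(\nu\xi+\eta)}$ satisfies
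\[
V'=-i\sum_{l,l'}e^{it\nu(\lambda_l-\lambda_{l'})}\,\Pi_lA(\eta)\Pi_{l'}V,\qquad V(0)=I .
\]
In the integral form of this equation, the terms with $l\ne l'$ are $O(1/|\nu|)$ after an integration by parts. By (\ref{regular}) and Gronwall's inequality,
\begin{equation}\label{symbol}
e^{-itA(\nu\xi+\eta)}=\sum_le^{-itc_l\cdot(\nu\xi+\eta)}\,\Pi_l+O(1/|\nu|),
\end{equation}
uniformly for $t\le T$ and bounded $\eta$. The sum is the multiplier of $S_0(t)$.

Each of $Bw_n$, $Dw_n$, $m_nf$, $m_ng$ is a finite sum of fields $e^{i\nu\xi\cdot x}F^\nu$. By (a) and (\ref{transl}), the $F^\nu$ are bounded in $L^2(\mu)$ and equicontinuous there under spatial translations. By Plancherel's theorem, their spatial Fourier transforms are uniformly small in $L^2$ outside a large ball. Hence (\ref{symbol}) allows us to replace $\cK$ by $\cK_0$ in (b). What remains is $-\cK_0(m_n(I-\Pi)f,0)$. On almost every ray it tends to zero uniformly in $t$, by the Riemann--Lebesgue lemma. Dominated convergence proves (b).

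\emph{Proof of (c).} By (a), it suffices to use bounded test functions supported in a ball. A product of two harmonics with $\nu+\nu'\ne0$ contains the factor $e^{i(\nu+\nu')\xi\cdot x}$. Translation by $\pi\xi/(\nu+\nu')$ reverses the sign of this factor, and by (\ref{transl}) changes the rest of the integrand by $o(1)$ in $L^1(\mu_T)$. Such products therefore tend weakly to zero. It remains to treat $a_l^\nu(t)\otimes\overline{a_{l'}^\nu(t)}$.

Put $\tilde a_l=S_0(-t)a_l^\nu$. Add an auxiliary index $0$, with $\tilde a_0=1\in\mathbb C$ and $\lambda_0=\lambda$, so that (\ref{amp}) becomes a homogeneous linear system. For a pair $\mathbf p=(l,l')$, let $\omega_{\mathbf p}=\lambda_l-\lambda_{l'}$ and
\[
\Gamma^\nu_{\mathbf p}(t,x,x')=\tilde a_l(t,x)\otimes\overline{\tilde a_{l'}(t,x')},
\]
regarded as an element of the Hilbert tensor product. It\^o's product rule gives
\begin{equation}\label{tensor}
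d\Gamma^\nu_{\mathbf p}=\sum_{\mathbf q}e^{i\nu(\omega_{\mathbf p}-\omega_{\mathbf q})t}\big(\mathbf B_{\mathbf{pq}}\Gamma^\nu_{\mathbf q}\,dt+\mathbf D_{\mathbf{pq}}\Gamma^\nu_{\mathbf q}\,dW\big).
\end{equation}
The operators $\mathbf B_{\mathbf{pq}},\mathbf D_{\mathbf{pq}}$ are built from translations and multiplications by $B,D,g$. They are progressive, bounded and independent of $\nu$.

Fourth-moment estimates for (\ref{amp}) show that the maps $t\mapsto\Gamma^\nu_{\mathbf p}(t)$ are bounded and equicontinuous in mean square. Any sequence $|\nu|\to\infty$ thus has a subsequence along which they converge weakly, at every $t$, to limits $\Gamma_{\mathbf p}(t)$. Equicontinuity also shows that $e^{i\nu st}\Gamma^\nu_{\mathbf q}(t)$ tends weakly to zero in $L^2(dt\otimes\mathbb P)$ for each $s\ne0$. Lebesgue and It\^o integration are bounded linear maps, hence weakly continuous. So the limits satisfy (\ref{tensor}) with only the terms $\omega_{\mathbf q}=\omega_{\mathbf p}$ retained.

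The components with $\omega_{\mathbf p}\ne0$ then form a closed linear system with zero initial data, and they vanish. Consequently
\[
a_l^\nu(t,x)\otimes\overline{a_{l'}^\nu(t,x')}\rightharpoonup0\quad\text{in }L^2(\Omega\times\R^d\times\R^d)\qquad(l\ne l').
\]
To pass to $x'=x$, replace the second factor by a spatial mollification. The error is uniformly small by (\ref{transl}), and the resulting test kernel in $(\omega,x,x')$ is square integrable. This proves (c).
\end{proof}

Now let $v$ be a control equal to $u^*$ outside $K_R$. If $\lambda=\lambda_k$, let $\alpha$ be the field that solves (\ref{ray}) on the $k$-rays. If $\Pi=0$, put $\alpha=0$. In both cases, set
\[
f=\delta b(\alpha,v),\qquad g=\delta\sigma(\alpha,v).
\]
Then $\alpha=\cK_0(\Pi f,\Pi g)$, and $\alpha,f,g$ are tame. Define the moving layers
\[
L_n=\{(t,x):\ n(\xi\cdot x-\lambda t)\in[0,\theta)+\mathbb Z\}.
\]
Let $u_n=v$ on $L_n$ and $u_n=u^*$ elsewhere. For each $t$, the functions $\one_{L_n}(t,\cdot)$ converge weakly-$*$ to $\theta$, so $(u_n)\in\mathcal V_R(\theta)$. We apply Lemma~\ref{lem:waves} with $m_n=\one_{L_n}-\theta$, which gives
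\begin{equation}\label{small}
\|w_n(t,x)\|_{L^p(\Omega)}\le C_p\sqrt\theta .
\end{equation}
From now on, $a_n\lesssim c$ means $\limsup_n a_n\le Cc$. The symbols $O(\cdot)$ and $o(\cdot)$ with arguments depending on $\theta$ refer to $\limsup_n$ of the absolute value, as $\theta\to0$.

\begin{lemma}\label{lem:state}
Let $\hX_n=X^{u_n}-X^*$ and $\zeta_n=\one_{L_n}\alpha+w_n$. Then $\sup_t\|\hX_n(t)-\zeta_n(t)\|_T\lesssim\theta$.
\end{lemma}

\begin{proof}
If $\lambda=\lambda_k$, then $m_n$ is constant on $k$-rays. Thus in both cases $m_n\alpha=\cK_0(m_n\Pi f,m_n\Pi g)$. By Lemma~\ref{lem:waves}(b),
\[
\zeta_n=\cK(Bw_n+m_nf,\ Dw_n+m_ng)+\theta\alpha+e_n,\qquad\sup_t\|e_n(t)\|_T\to0 .
\]
Use the Lipschitz bound on $L_n$ and Taylor's formula on its complement. This gives
\[
|\delta b(\zeta_n,u_n)-Bw_n-m_nf|\le\theta|f|+C\one_{L_n}|w_n|+C|w_n|^2 ,
\]
and likewise for $\sigma$. Since $L_n$ is deterministic, (\ref{small}) shows that the right side has $L^2(\mu)$ norm $\lesssim\theta$. Subtract the equation $\hX_n=\cK(\delta b(\hX_n,u_n),\delta\sigma(\hX_n,u_n))$ and apply Gronwall's inequality.
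\end{proof}

We can now compute the first variation of the cost.

\begin{theorem}\label{thm:variation}
For the controls $u_n$ just defined, $J(u_n)-J(u^*)=\theta\,\mathcal I(v)+o(\theta)$, where
\[
\mathcal I(v)=\int\Big(\cE(\alpha,v)+\frac12P[(I-\Pi)g]\Big)d\mu+\int\cE_T(\alpha(T))\,d\mu_T .
\]
\end{theorem}

\begin{proof}
We first replace $\hX_n$ by $\zeta_n$ in (\ref{dual1}). Because $b_z$ and $\sigma_z$ are bounded,
\[
|\cE_z(z,v)|\le C|z|+C\big(\kappa+|X^*|+|Y|+|Z|\big)\min(1,|z|+\iota).
\]
Also $\|\hX_n\|^2+\|\zeta_n\|^2+\mu(u_n\ne u^*)\lesssim\theta$. Hence $\cE_z(\cdot,u_n)$, evaluated anywhere between $\zeta_n$ and $\hX_n$, has an $L^2(\mu)$ norm whose upper limit in $n$ tends to zero with $\theta$. The same holds for the gradient of $\cE_T$. By Lemma~\ref{lem:state}, the replacement costs $o(\theta)$.

Next, (\ref{bd2}) gives
\[
\big|\cE(\zeta_n,u_n)-\one_{L_n}\cE(\alpha,v)-\cE(w_n,u^*)\big|\le C\one_{L_n}\psi\,|w_n|(1+|\alpha|+|w_n|).
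\]
By (\ref{small}), the expectation of the right side is at most $C\sqrt\theta\,\one_{L_n}\|\psi(t,x)\|_{L^2(\Omega)}$. Its integral is therefore $O(\theta^{3/2})$. Furthermore,
\[
\big|\cE(w_n,u^*)-\tfrac12\cH_{zz}^*[w_n]\big|\le\psi_\epsilon|w_n|^2+C\epsilon^{-1}\psi|w_n|^3,
\]
whose integral is at most $C\theta\|\psi_\epsilon\|+C\epsilon^{-1}\theta^{3/2}$ for every $\epsilon$. The terminal term is estimated in the same way. We arrive at
\begin{equation}\label{expand}
J(u_n)-J(u^*)=\theta\int\cE(\alpha,v)\,d\mu+\theta\int\cE_T(\alpha(T))\,d\mu_T+\tfrac12q_n+o(\theta),
\end{equation}
where $q_n=\int\cH^*_{zz}[w_n]\,d\mu+\int\Phi[w_n(T)]\,d\mu_T$.

Put $g'=(I-\Pi)g$. Apply (\ref{dual2}) to $w_n$ and use the definition of $G$:
\begin{align*}
q_n={}&\int m_n^2\,P[g']\,d\mu+2\int m_n\,(PDw_n+Qw_n)\cdot g'\,d\mu\\
&+\int G^{\off}[w_n]\,d\mu+\int\Phi^{\off}[w_n(T)]\,d\mu_T .
\end{align*}
The first term converges to $\theta(1-\theta)\int P[g']\,d\mu$. The second is $O(\theta^{3/2})$, by (\ref{small}) and the weak-$*$ convergence $|m_n|\to2\theta(1-\theta)$. The last two tend to zero by Lemma~\ref{lem:waves}(c) and dominated convergence in $t$. Insert this into (\ref{expand}).
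\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stationarity and Theorem~\ref{thm:variation} give $\mathcal I(v)\ge0$ for every $\lambda$ and $R$, and every $v$ equal to $u^*$ outside $K_R$.

First choose $\lambda$ outside the spectrum of $A(\xi)$. Then $\mathcal I(v)$ is the integral of the left side of (\ref{mp}). Take $v$ equal to a fixed point of $U$ on an arbitrary measurable subset of $K_R$, and to $u^*$ elsewhere. Let this point run through a countable dense set and let $R\to\infty$. Continuity in $v$ gives (i).

Now choose $\lambda=\lambda_k$. Since $P[(I-\Pi_k)g]=\sum_{l\ne k}P_l[g]$,
\[
\mathcal I(v)=\int\cJ_{k,y}\big(v(\cdot,y+c_k\,\cdot)\big)\,dy .
\]
The progressive $U$-valued processes have a countable subset $\{v^i\}$ that is dense for convergence in measure. On each $k$-ray, let $v^{i,R}$ equal $v^i$ inside $K_R$ and $u^*$ outside. Use this control on the rays starting in an arbitrary Borel set, and $u^*$ on the other rays. It follows that, for almost every $y$, we have $\cJ_{k,y}(v^{i,R})\ge0$ for all $i$ and all integers $R$.

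We may also assume that $\psi$ is square integrable on the ray. Suppose ray controls with a common $R$ converge in measure. By continuity of the coefficients and Gronwall's inequality, their states converge in every $L^p$. The bounds (\ref{bd1}) and (\ref{bd2}) make the integrands of (\ref{raycost}) uniformly integrable, so the costs converge. This proves (ii).
\end{proof}

We turn to the converse. From now on $d=1$ and $\xi=1$, so $S=S_0$. Let $(u_n)$ be \emph{any} sequence in $\mathcal V_R(\theta)$, with $E_n=\{u_n\ne u^*\}$ and $\hX_n=X^{u_n}-X^*$. The family $(\hX_n)$ is tame. All constants and all terms $o(\theta)$ below are uniform over $\mathcal V_R(\theta)$.

For $0<h<1$, let $F^h$ denote the average of $F$ over $(x-h,x+h)$. Let $|E_n|$ be the Lebesgue measure of the section of $E_n$ at $\omega$; it is bounded by $2RT$. By (\ref{thin}) and Fatou's lemma,
\begin{equation}\label{thin2}
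\|(\one_{E_n})^h\|\lesssim\theta,\qquad\mu(E_n)\lesssim\theta,\qquad|E_n|\lesssim\theta\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:energy}
Let $\zeta_n=\cK_0(f_n,g_n)$ be a tame family with $|f_n|+|g_n|\le C(|\zeta_n|+\one_{E_n})$. Then, with constants independent of $h$,
\begin{equation}\label{energy1}
\sup_t\int|\zeta_n(t)|^4d\mu_T\lesssim\theta,\qquad\sup_t\big\|(|\zeta_n(t)|^2)^h\big\|_T\lesssim\theta .
\end{equation}
For $\rho\in L^2(\mu)$ and $\rho_T\in L^2(\mu_T)$,
\begin{equation}\label{energy2}
\int|\rho|\,(|\zeta_n|^2+\one_{E_n})\,d\mu\lesssim\theta\|\rho\|,\qquad
\int|\rho_T|\,|\zeta_n(T)|^2d\mu_T\lesssim\theta\|\rho_T\|_T .
\end{equation}
\end{lemma}

\begin{proof}
Burkholder's inequality on each ray, integration over the rays and Gronwall's inequality give $\sup_t\int|\zeta_n(t)|^4d\mu_T\le C\mu(E_n)$.

Along an $l$-ray, both the drift and the noise coefficient of $|\Pi_l\zeta_n|^2$ are bounded by $C(|\zeta_n|^2+\one_{E_n})$. Average its equation in space. The It\^o isometry and Gronwall's inequality then give $\sup_t\|(|\zeta_n(t)|^2)^h\|_T\le C\|(\one_{E_n})^h\|$. With (\ref{thin2}), this proves (\ref{energy1}).

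Let $\rho\ge0$ and $F_n=|\zeta_n|^2+\one_{E_n}$, a bounded sequence in $L^2(\mu)$. Then
\[
\int\rho F_n\,d\mu=\int\rho F_n^h\,d\mu+\int(\rho-\rho^h)F_n\,d\mu .
\]
Let $n\to\infty$ and then $h\to0$. The terminal estimate follows in the same way.
\end{proof}

\begin{lemma}\label{lem:cross}
We have $\int G^{\off}[\hX_n]\,d\mu=o(\theta)$.
\end{lemma}

\begin{proof}
Average the equation for $\hX_n$ in space. By (\ref{bd1}), its drift differs from $B\hX_n^h$ by at most
\[
|(B\hX_n)^h-B\hX_n^h|+C(|\hX_n|^2+\one_{E_n})^h ,
\]
and the noise coefficient obeys the same bound with $D$. The first term tends to zero in $L^2(\mu)$ as $h\to0$, uniformly in $n$, by tameness and local $L^4$-continuity of the translates of $B$. Lemma~\ref{lem:energy} and Gronwall's inequality yield
\begin{equation}\label{low}
\limsup_{h\to0}\ \limsup_{n\to\infty}\|\hX_n^h\|\le C\theta .
\end{equation}

Write $\hX_{n,l}=\Pi_l\hX_n$, extended by zero outside $[0,T]$. Its equation shows that translation by $(s,\lambda_ls)$ changes it by at most $C|s|^{1/2}$ in $L^2$. Let $l\ne l'$ and let $\rho$ be a bounded field. In $\int\rho\,\hX_{n,l}\otimes\hX_{n,l'}\,d\mu$, translate each factor along its own rays, and then change variables to restore the first factor. By tameness and local $L^2$-continuity of the translates of $\rho$, the integral differs from
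\[
\int\rho\,\hX_{n,l}(t,x)\otimes\hX_{n,l'}\big(t,x+(\lambda_{l'}-\lambda_l)s\big)\,d\mu
\]
by an amount that tends to zero with $s$, uniformly in $n$. Averaging over $|s|<h/|\lambda_l-\lambda_{l'}|$ replaces the second factor by $\hX_{n,l'}^h$. From (\ref{low}) and $\|\hX_n\|\lesssim\sqrt\theta$ we get
\[
\Big|\int\rho\,\hX_{n,l}\otimes\hX_{n,l'}\,d\mu\Big|\lesssim\|\rho\|_\infty\,\theta^{3/2}.
\]
Finally, approximate $G$ locally in $L^2(\mu)$ by bounded fields, and estimate the error by (\ref{energy2}).
\end{proof}

We now divide the variation among the families of rays. Let $\tau_k(t,x)$ be the time spent in $E_n$, up to time $t$, by the $k$-ray through $(t,x)$. Put
\[
\Lambda_k=\{\tau_k>\theta^{1/3}\}.
\]
Let $v_k=u_n$ on $\Lambda_k$ and $v_k=u^*$ elsewhere. This is a control, since $\tau_k$ depends only on the past. Let $\alpha_k$ solve (\ref{ray}) with control $v_k$. As $\tau_k$ is nondecreasing along $k$-rays, $\alpha_k$ vanishes outside $\Lambda_k$. Lemma~\ref{lem:energy} applies to $\alpha_k$. Finally, let $v_\circ=u_n$ outside $\bigcup_k\Lambda_k$ and $v_\circ=u^*$ on this union. All these objects depend on $n$.

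\begin{lemma}\label{lem:split}
Let $r_n=\hX_n-\sum_k\alpha_k$. Then
\[
\mu(\Lambda_k\cap\Lambda_l)\lesssim\theta^{4/3}\quad(k\ne l),\qquad\sup_t\int|r_n(t)|^4d\mu_T\lesssim\theta^{4/3}.
\]
\end{lemma}

\begin{proof}
The starting points of the $k$-rays that meet $\Lambda_k$ form a set of measure at most $\theta^{-1/3}|E_n|$. If $l\ne k$, an $l$-ray crosses these rays at the nonzero speed $\lambda_l-\lambda_k$. It therefore spends a time at most $C\theta^{-1/3}|E_n|$ in $\Lambda_k$. Hence
\[
\mu(\Lambda_k\cap\Lambda_l)\le C\theta^{-2/3}\,\E|E_n|^2\lesssim\theta^{4/3}.
\]

The controls $u_n$ and $v_l$ differ only on $E_n\setminus\Lambda_l$, where $\alpha_l=0$. Along an $l$-ray, the drift and noise coefficient of $\Pi_lr_n=\Pi_l\hX_n-\alpha_l$ are thus bounded by
\[
C\Big(|r_n|+\one_{E_n\setminus\Lambda_l}+\sum_{k\ne l}|\alpha_k|\Big).
\]
On the same ray, by the definition of $\Lambda_l$ and the Cauchy--Schwarz inequality,
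\[
\Big(\int\one_{E_n\setminus\Lambda_l}\,ds\Big)^2\le\theta^{1/3}\!\int\one_{E_n}\,ds,\qquad
\Big(\int|\alpha_k|^2ds\Big)^2\le C\theta^{-1/3}|E_n|\int|\alpha_k|^4ds .
\]
Apply Burkholder's inequality, integrate over the rays, and use Gronwall's inequality:
\[
\sup_t\int|r_n(t)|^4d\mu_T\le C\theta^{1/3}\mu(E_n)+C\theta^{-1/3}\sum_k\int|E_n|\,|\alpha_k|^4d\mu .
\]
By (\ref{thin2}), $(|E_n|-C\theta)^+\to0$ in $L^2(\Omega)$. Tameness and (\ref{energy1}) then show that the last integral is $\lesssim\theta^2$. The second estimate follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Necessity is Theorem~\ref{thm:main}, so assume (i) and (ii). Define
\begin{align*}
\cR(z,v)&=\cE(z,v)+Pz\cdot\delta b(z,v)+\tfrac12P[\delta\sigma(z,v)]+Qz\cdot\delta\sigma(z,v)-\tfrac12G[z],\\
\cR_T(z)&=\cE_T(z)-\tfrac12\Phi[z].
\end{align*}
The form of $\phi$ implies $\Phi^{\off}=0$ and $\cR_T(z)=\sum_l\cR_T(\Pi_lz)$. Apply both parts of Lemma~\ref{lem:duality} to $\hX_n$, followed by Lemma~\ref{lem:cross}. This gives
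\begin{equation}\label{costR}
J(u_n)-J(u^*)=\int\cR(\hX_n,u_n)\,d\mu+\int\cR_T(\hX_n(T))\,d\mu_T+o(\theta).
\end{equation}
Applying (\ref{dual2}) to $\alpha_k$ and using (ii), we find
\begin{equation}\label{rayR}
\int\cR(\alpha_k,v_k)\,d\mu+\int\cR_T(\alpha_k(T))\,d\mu_T=\int\cJ_{k,y}(v_k)\,dy\ge0 .
\end{equation}
Moreover $\cR(0,v_\circ)\ge0$ by (i). It remains to show that (\ref{costR}) is the sum of these nonnegative contributions, up to $o(\theta)$.

By the definition of $G$, the quadratic terms of $\cR(z,u^*)$ cancel. After enlarging $\psi$ by a constant factor and $\psi_\epsilon$ by $\epsilon\psi$, the bounds (\ref{bd1}) and (\ref{bd2}) give
\[
|\cR|\le\psi(|z|^2+\iota),\qquad|\cR_z|\le\psi(|z|+\iota),\qquad|\cR(z,u^*)|\le\psi_\epsilon|z|^2\ \text{ for }|z|\le\epsilon .
\]
Consequently, for $\epsilon\le\frac12$ and $|r|\le\epsilon^2$,
\begin{equation}\label{stable}
|\cR(z+r,v)-\cR(z,v)|\le C(\psi_{2\epsilon}+\epsilon\psi)\big(|z|^2+|z+r|^2+\iota\big).
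\end{equation}
To see this, use the third bound when $\iota=0$ and $|z|\le\epsilon$, and the second bound otherwise.

Put $M_n=|\hX_n|^2+\sum_k|\alpha_k|^2+\one_{E_n}$ and
\[
N_n=\{|r_n|>\epsilon^2\}\cup\bigcup_{k\ne l}(\Lambda_k\cap\Lambda_l).
\]
Lemmas~\ref{lem:energy} and~\ref{lem:split} give $\|M_n\|\lesssim\theta^{1/2}$ and $\mu(N_n)\lesssim\epsilon^{-8}\theta^{4/3}$. Consider the difference
\[
F_n=\cR(\hX_n,u_n)-\cR(0,v_\circ)-\sum_k\cR(\alpha_k,v_k).
\]
Everywhere $|F_n|\le C\psi M_n$. A point outside $N_n$ belongs to at most one $\Lambda_k$. Since $\cR(0,u^*)=0$, at such a point $F_n=\cR(z+r_n,u_n)-\cR(z,u_n)$, with $z=\alpha_k$ or $z=0$, and (\ref{stable}) applies. On $N_n$, split $\psi$ at a level $a$ and use the Cauchy--Schwarz inequality for its bounded part. Together with (\ref{energy2}), this gives
\[
\int|F_n|\,d\mu\lesssim\theta\,\|\psi_{2\epsilon}+\epsilon\psi\|+\theta\,\|\psi\one_{\{\psi>a\}}\|+a\,\epsilon^{-4}\theta^{7/6}.
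\]
Divide by $\theta$, let $\theta\to0$, and then let $\epsilon\to0$ and $a\to\infty$. We obtain $\int|F_n|\,d\mu=o(\theta)$.

At time $T$ we have $\Pi_k\hX_n=\alpha_k+\Pi_kr_n$. The function $\cR_T$ also satisfies (\ref{stable}), with $\iota=0$ and the terminal weights. Apply the preceding estimate to each $k$ separately, with exceptional set $\{|r_n(T)|>\epsilon^2\}$. Since $\cR_T$ splits over the families,
\[
\int\Big|\cR_T(\hX_n(T))-\sum_k\cR_T(\alpha_k(T))\Big|\,d\mu_T=o(\theta).
\]
Now (\ref{costR}), (\ref{rayR}) and (i) give $\liminf_n\big(J(u_n)-J(u^*)\big)\ge-o(\theta)$, uniformly over $\mathcal V_R(\theta)$. As $R$ is arbitrary, $u^*$ is stationary.
\end{proof}

\end{document}
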